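# CHANGES OF VARIABLE AND CONVERGENCE RATES FOR THE EMPIRICAL CHARACTERISTIC FUNCTION

Claude

*Autonomous unpublished manuscript*

## 1. Introduction

Let $X,X_1,X_2,\dots$ be independent real random variables with law $P$, and let $P_n:=n^{-1}(\delta_{X_1}+\cdots+\delta_{X_n})$. Write $c$ and $c_n$ for the characteristic functions of $P$ and $P_n$, and put

$$\Delta_n(X,T):=\sup_{|t|\le T}|c_n(t)-c(t)|,\qquad \Delta_n(X):=\Delta_n(X,1).$$

We say that $X$ *satisfies the CLT* if $n^{1/2}(c_n-c)$ converges weakly in $C[-1,1]$. It *satisfies the BLIL* (bounded law of the iterated logarithm) if $\Delta_n(X)=O((n^{-1}\log\log n)^{1/2})$ a.s.

Following work of Csörgő [2], Marcus [10] characterized the CLT by an entropy condition on $c$. Lacey [7] characterized the BLIL in terms of $c$. For finite sample bounds under a moment condition, see [14]. Yukich [15], [16] organized the subject around the tail function

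$$M_P(\varepsilon):=\inf\{M\ge1: Pr(|X|>M)<\varepsilon\}.$$

Under Cramér's condition, Corollary 2.4 of [16] derives the rate

$$\Delta_n\big(X,2^{h(n)}\big)=O\big((h(n)/n)^{1/2}\big)\quad\text{a.s.}\tag{1.1}$$

from an integral condition on $\log M_P$. Likewise, $\int_0(\log M_P(\varepsilon^2))^{1/2}d\varepsilon<\infty$ is sufficient for the CLT. It is also necessary when

$(*)$ $P$ has a density $p$, and $p(x)+p(-x)$ is decreasing for large $x$.

A description by tails implies stability under changes of variable. If $X$ satisfies $(*)$ and the CLT, then $\phi(X)$ satisfies the CLT for every Borel map $\phi$ of polynomial growth. Lacunary examples show that the tail condition is not necessary in general; see [11]. One might still expect the stability to survive without $(*)$, at least for maps such as $\sqrt{|x|}$ which make the tail lighter.

We show that it does not, and we measure the failure. Among the maps that are convex or concave near each of $\pm\infty$, we find exactly those that preserve the CLT. The same maps preserve the BLIL and the rates (1.1). Every other such map can turn the rate $n^{-1/2}$ into a rate arbitrarily close to $n^{-1/3}$, or slower, and the exponent $1/3$ is optimal.

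Thus $\log(1+|x|)$ preserves the CLT, while $\log^\beta(1+|x|)$, $\beta>1$, and $|x|^\alpha$, $0<\alpha<1$, do not. For the last two maps, the CLT for $X$ guarantees $\Delta_n(\phi(X))=o(1/\log n)$ a.s. and nothing better, even when $X$ has a smooth density.

These results resemble the theorem of Beurling and Helson [1] on changes of variable in absolutely convergent Fourier series; see also [8]. Here, however, the map acts on the spectrum. We know of no earlier treatment of this question.

The rest of this section collects the tools. Section 2 states the results. Theorem 2.1 is proved in Section 3, Theorem 2.3 in Section 4, and the corollaries in Section 5.

**Basic preliminaries.** The letter $C$ denotes positive constants, which may depend on the map $\phi$. Let $\mathscr H$ be the set of positive nondecreasing sequences $h$ such that $h(n)/n$ is nonincreasing and $\log\log n=O(h(n))$.

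For a finite measure $\mu$, write $|\mu|$ for its mass, $\mu|_A$ for its restriction to $A$, and $f_*\mu$ for its image under $f$. If $\mu$ is a measure on $\mathbf R$, let $G_\mu$ be the stationary, circularly symmetric complex Gaussian process with

$$EG_\mu(t)\overline{G_\mu(s)}=\int e^{i(t-s)x}\,d\mu(x).$$

Using a separable version, set

$$W_T(\mu):=E\sup_{|t|\le T}|G_\mu(t)|,\qquad W:=W_1.$$

The following elementary properties will be used freely. The functional $W$ is increasing, countably subadditive, and continuous along increasing sequences of measures. It is unchanged when $\mu$ is translated or reflected. We have $W(s\mu)=s^{1/2}W(\mu)$, and $W_{kT}\le kW_T$ for integers $k\ge1$. Moreover,

$$W(\mu)\ge\tfrac12|\mu|^{1/2},\qquad W(\mu)\le\sum_x\mu(\{x\})^{1/2},\qquad W(\mu)\le(1+2b)|\mu|^{1/2}.\tag{1.2}$$

The second bound is for discrete $\mu$, and the third is for $\mu$ carried by $[-b,b]$. In particular, a probability on $r$ points has $W\le r^{1/2}$, and any image $\mu$ of a restriction of $P_n$ has $W(\mu)\le n^{1/2}|\mu|$.

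For real functions $f_1,f_2$ on any finite measure space,

$$W((f_1+f_2)_*\mu)\le\sqrt2\,\big(W(f_{1*}\mu)+W(f_{2*}\mu)\big).\tag{1.3}$$

Indeed, the $L^2$ increments in $(\theta,t)$ of $\mathrm{Re}\,e^{i\theta}G_{(f_1+f_2)_*\mu}(t)$ are dominated by those of $\sqrt2\,\mathrm{Re}(e^{i\theta}G_{f_{1*}\mu}(t)+G_{f_{2*}\mu}(t))$, with independent summands. So the Sudakov–Fernique inequality applies.

We quote four standard facts; see also [9, Chapters 11 and 13].

**(A)** $X$ satisfies the CLT if and only if $W(P)<\infty$. In that case $G_P$ has continuous paths, and hence $W(P|_{\{|x|>M\}})\to0$ as $M\to\infty$. This is Marcus' theorem [10] combined with the Dudley–Fernique and Itô–Nisio theorems.

**(B)** (Marcus and Pisier [11].) For independent random signs $\varepsilon_j$, the quantities $W(\sum_j\delta_{x_j})$ and $E\sup_{|t|\le1}|\sum_j\varepsilon_je^{itx_j}|$ agree up to absolute constant factors.

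**(C)** (Fernique [4]; see also [11].) A random measure $\mu$ with finite mean measure satisfies $EW(\mu)\le CW(E\mu)$.

**(D)** Fix real numbers $\theta_1,\dots,\theta_R$. If $\mu$ is carried by the points $\sum_ik_i\theta_i$ with integers $|k_i|\le N$, then $W(\mu)\le C(|\mu|R\log(2RN))^{1/2}$. This is the Salem–Zygmund bound on the $R$-dimensional torus [6].

Given finitely many nonzero measures $\mu_l$, apply (C) to the measure equal to $\mu_l/q_l$ with probability $q_l$, where $q_l$ is proportional to $W(\mu_l)^2$. This gives Pisier's cotype inequality (see [11]),

$$\Big(\sum_lW(\mu_l)^2\Big)^{1/2}\le CW\Big(\sum_l\mu_l\Big).\tag{1.4}$$

**LEMMA 1.1.** *Put $w_n:=EW(P_n)$.*

(i) *$E\Delta_n(X)+n^{-1/2}$ and $n^{-1/2}w_n$ agree up to absolute constant factors.*

(ii) *Almost surely, $\Delta_n(X)\le Cn^{-1/2}(w_n+(\log\log n)^{1/2})$ for all large $n$.*

(iii) *The BLIL is equivalent to $w_n^2=O(\log\log n)$. For $h\in\mathscr H$, (1.1) is equivalent to $w_n^2=O(h(n))$.*

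*Proof.* Part (i) follows from symmetrization, (B) and (1.2). The bounded differences inequality [12], in exponential form, and Doob's inequality give

$$\begin{aligned}
Pr\Big\{\max_{j\le n}j\Delta_j(X,T)\ge nE\Delta_n(X,T)+u\Big\}&\le e^{-u^2/2n},\\
Pr\big\{n\Delta_n(X,T)\le nE\Delta_n(X,T)-u\big\}&\le e^{-u^2/2n}.
\end{aligned}\tag{1.5}$$

Use the first bound along $n=2^k$ with $u=2(n\log k)^{1/2}$. Since $E\Delta_n(X)$ is nonincreasing, the Borel–Cantelli lemma gives (ii).

Stationarity and Gaussian concentration give $W_T(P_n)\le W(P_n)+C(\log2T)^{1/2}$ for $T\ge1$. Hence, by symmetrization,

$$E\Delta_n(X,T)\le Cn^{-1/2}\big(w_n+(\log 2T)^{1/2}\big).$$

The same argument with $T=2^{h(2^k)}$ completes the proof of sufficiency in (iii). For necessity, an a.s. bound gives a bound on the median of $\Delta_n(X)$, and (1.5) transfers it to the mean. Q.E.D.

## 2. The main results

All maps $\phi:\mathbf R\to\mathbf R$ are assumed Borel and bounded on bounded sets. Call $\phi$ *regular* if, for some $x_0>0$, it is convex or concave on each of $(-\infty,-x_0)$ and $(x_0,\infty)$. Define

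$$\kappa(\phi):=\sup_{m\ge0}\ \operatorname{card}\Big\{\big\lfloor\phi((k+1)2^m)-\phi(k2^m)\big\rfloor:k\in\mathbf Z\Big\},$$

where $m$ runs over the integers.

A nonincreasing positive sequence $v_n$ is a *lower rate* for $\phi$ if, for every positive sequence $\eta_n\to0$, there is an $X$ which satisfies the CLT and for which

$$\limsup_{n\to\infty}\frac{\Delta_n(\phi(X))}{\eta_nv_n}=\infty\quad\text{a.s.}\tag{2.1}$$

It is a lower rate *on the integers* if $X$ can be taken with positive integer values.

**THEOREM 2.1.** *For a regular map $\phi$ the following are equivalent.*

(a) *$\kappa(\phi)<\infty$.*

(b) *There is a $C$ such that $E\Delta_n(\phi(X))\le C(E\Delta_n(X)+n^{-1/2})$ for all $X$ and $n$.*

(c) *$\phi(X)$ satisfies the CLT whenever $X$ does.*

(d) *$\phi(X)$ satisfies the BLIL whenever $X$ does.*

(e) *For each $h\in\mathscr H$, $\phi(X)$ satisfies (1.1) whenever $X$ does.*

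*If these conditions fail, then $n^{-1/3}$ is a lower rate for $\phi$.*

**COROLLARY 2.2.** *Let $\phi$ be regular and of class $C^2$ for large $|x|$. If $x^2\phi''(x)=O(1)$ as $|x|\to\infty$, then (a)–(e) hold. If $x^2|\phi''(x)|\to\infty$ as $x\to+\infty$, they all fail.*

Condition (a) is not a growth condition. Let $1=L_0<L_1<\cdots$ be any powers of 2. Let $\phi$ be continuous, with slope 1 on $(-\infty,1]$ and slope $1/L_j$ on $[L_j,L_{j+1}]$. Then $\phi$ is concave and $\kappa(\phi)\le4$. Although $\phi(x)=o(x)$ at $+\infty$, the $L_j$ can be chosen so that $\phi$ exceeds a prescribed $o(x)$ function along a sequence tending to infinity.

The next theorem describes how much can be lost. Say that $\phi$ has *bounded increments* if $\sup_{|x-y|\le1}|\phi(x)-\phi(y)|<\infty$. We also use the following condition: there are numbers $a(L)\to\infty$, affine functions $\ell_L$, and a real analytic function $f$ on $(1,2)$ which is not a polynomial, such that

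$$\lim_{L\to\infty}\frac{\phi(Lu)-\ell_L(u)}{a(L)}=f(u),\qquad1<u<2.\tag{2.2}$$

**THEOREM 2.3.** *In the upper bounds below, $X$ is assumed to satisfy the CLT.*

(i) *If $\phi$ is Lipschitz, and affine on each of the intervals $\pm[2^{k-1},2^k]$, $k\ge1$, then $\Delta_n(\phi(X))=o(n^{-1/3})$ a.s.*

(ii) *If $X$ is integer valued, or if $\phi$ has bounded increments, then $\Delta_n(\phi(X))=o(1/\log n)$ a.s. For every $\phi$ satisfying (2.2), $1/\log n$ is a lower rate on the integers.*

(iii) *Let $\phi$ be a polynomial of degree $d\ge2$. If $X$ is integer valued, then*

$$\Delta_n(\phi(X))=o\big((n^{-1}\log n)^{1/(d+1)}\big)\quad\text{a.s.}$$

*Moreover, $n^{-1/(d+1)}$ is a lower rate on the integers.*

(iv) *If $\phi$ is continuous and does not have bounded increments, then every positive sequence $v_n\downarrow0$ is a lower rate.*

Part (i) shows that the last assertion of Theorem 2.1 is sharp. Take the convex function which vanishes on $(-\infty,1]$ and has slope $1-1/k$ on $[2^{k-1},2^k]$. Its increments at step $2^m$ include $2^m(1-1/k)$ for all $k>m$, so $\kappa(\phi)=\infty$. Yet (i) applies to it.

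Part (iii) determines the exponent for each degree. We have not determined whether its logarithmic factor is needed.

**COROLLARY 2.4.** (i) *For $0<\beta\le1$, the map $\log^\beta(1+|x|)$ satisfies (a)–(e).*

(ii) *Let $\phi(x)$ be $\log^\beta(1+|x|)$ with $\beta>1$, or $|x|^\alpha$ with $0<\alpha<1$. If $X$ satisfies the CLT, then $\Delta_n(\phi(X))=o(1/\log n)$ a.s. For every positive $\eta_n\to0$, there is an $X\ge1$ with a $C^\infty$ density which satisfies the CLT and for which (2.1) holds with $v_n=1/\log n$.*

Let us compare this with [16]. For $\alpha=1/2$, the variables $X$ and $\sqrt X$ in (ii) both satisfy Cramér's condition, and their functions $\log M_P$ differ exactly by a factor of 2. The first has error of order $n^{-1/2}$ in mean. The second has error nearly $1/\log n$ infinitely often. So once $(*)$ is dropped, the order of $\log M_P$ cannot separate these two extremes, even for a variable and its own square root.

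## 3. Proof of Theorem 2.1

The positive half follows from a comparison of stationary Gaussian processes.

**THEOREM 3.1.** *If $\phi$ is regular and $\kappa(\phi)<\infty$, then $W(\phi_*\mu)\le CW(\mu)$ for every finite measure $\mu$ on $\mathbf R$.*

Put $Y_\mu:=\mathrm{Re}\,G_\mu$ and $V_T(\mu):=E\sup_{|t|\le T}Y_\mu(t)$. Then $V_T$ is increasing in $\mu$. By symmetry, and by considering the two points $0$ and $u$, we have

$$\tfrac12W_T(\mu)\le E\sup_{|t|\le T}|Y_\mu(t)|\le2V_T(\mu)+|\mu|^{1/2},\tag{3.1}$$

$$\int(1-\cos ux)\,d\mu(x)\le CV_T(\mu)^2,\qquad|u|\le T.\tag{3.2}$$

The next lemma adapts the successive maximization used in the classical necessary condition of Paley and Zygmund; see [6].

**LEMMA 3.2.** *Let $0\le a_j\le b_j$ be integers such that no integer lies in more than $K$ of the intervals $[a_j,b_j]$. If $\mu_j$ is carried by $[-2^{b_j},2^{b_j}]$, then*

$$\sum_jV_{2^{-a_j}}(\mu_j)\le CK\,W\Big(\sum_j\mu_j\Big).$$

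*Proof.* Suppose that $\mu$ is carried by $[-L,L]$ and $T\ge1/L$. The process $Y_\mu'/L$ has the law of $Y_\nu$, where $d\nu=(x/L)^2d\mu$. We have $\nu\le\mu$, and (3.2) gives $|\nu|\le CV_T(\mu)^2$. By (3.1) and stationarity,

$$E\sup_{|t|\le2T}|Y_\mu'(t)|\le C_0LV_T(\mu)\tag{3.3}$$

with $C_0$ absolute. Fix an integer $q\ge1$ with $2^{-q}C_0\le1/2$.

We may assume that the family is finite. The intervals $[a_j,b_j+q]$ have overlap at most $K(q+1)$, so they can be divided into that many classes of disjoint intervals. It suffices to treat one class, numbered so that $a_{j+1}>b_j+q$.

Take independent processes $Y_j:=Y_{\mu_j}$. Choose $t_1,t_2,\dots$ successively so that $t_j$ maximizes $Y_j(t_1+\cdots+t_j)$ subject to $|t_j|\le2^{-a_j}$. Their sum $t$ satisfies $|t|\le2$, and $|\sum_{i>j}t_i|\le2^{-b_j-q}$. Since $t_1+\cdots+t_{j-1}$ is independent of $Y_j$, stationarity and (3.3) give

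$$EY_j(t)\ge(1-2^{-q}C_0)V_{2^{-a_j}}(\mu_j)\ge\tfrac12V_{2^{-a_j}}(\mu_j).$$

Finally, $\sum_jEY_j(t)\le W_2(\sum_j\mu_j)\le2W(\sum_j\mu_j)$. Q.E.D.

Let $A_k:=\{2^{k-1}\le|x|<2^k\}$ for $k\ge0$. Taking $a_k=b_k=k$ and using (3.2), we recover the Paley–Zygmund bound

$$\sum_{k\ge0}\mu(A_k)^{1/2}\le CW(\mu).\tag{3.4}$$

We also need the usual decomposition of a tree into longest paths. Dyadic intervals are taken closed on the left and open on the right. Consider a finite forest of dyadic intervals in which each child is a half of its parent, and which has at most $K$ intervals of each length. From each root draw a path to a descendant of least length. These are the paths of generation 1. Remove them and repeat in the remaining trees to obtain generation 2, and so on.

For a path $\pi$, denote its largest interval by $\pi^+$, its smallest by $\pi^-$, and the centre of $\pi^-$ by $y_\pi$. Say that $\pi$ *hangs from* the path containing the parent of $\pi^+$. If $\pi$ hangs from $\rho$, then

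$$|\rho^-|\le|\pi^-|\le|\pi^+|<|\rho^+|.$$

So a path of generation $g$ and its $g-1$ predecessors all contain intervals of one common length. As the paths are disjoint, *there are at most $K$ generations, and each length occurs on at most $K$ paths.*

*Proof of Theorem 3.1.* The part of $\mu$ on $[-x_0-1,x_0+1]$ is handled by (1.2). On either remaining half-line, extend $\phi$ to $\mathbf R$ by a tangent line and change its sign if necessary. These operations keep $\kappa$ finite. We may thus assume that $\phi$ is convex on $\mathbf R$. By subadditivity and monotone convergence, we may also assume that $\mu$ is carried by a dyadic interval $Q_0$ of length at least 1.

Let $\phi'$ be the right derivative and $\kappa:=\kappa(\phi)$. The increments at step 1 are bounded, so $|\phi'|\le B$ for some $B$. Put $K:=\lceil5\kappa+2B+2\rceil$.

For a dyadic interval $Q$ with $|Q|\ge1$, let $D(Q)$ be the integer part of the increment of $\phi$ across $Q$. Call $Q$ *flat* if the oscillation of $\phi'$ on $Q$ is at most $1/|Q|$. Dyadic subintervals of a flat interval are flat. By convexity, $Q$ is flat if its two neighbours have the same value of $D$. Since $D$ is monotone along the intervals of a given length, at most $2\kappa$ of them are not flat. Also,

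$$\big|\,|Q|\phi'(x)-D(Q)\big|\le2\qquad\text{if $Q$ is flat and $x\in Q$.}\tag{3.5}$$

Starting from $Q_0$, bisect each interval that is not flat and has length greater than 1. The resulting tree has at most $4\kappa\le K$ intervals of each length. Its leaves $I$ partition $Q_0$. If $x_I$ is the centre of $I$ and $s_I:=\phi'(x_I)$, then

$$|\phi(x)-\phi(x_I)-s_I(x-x_I)|\le1+B,\qquad x\in I.\tag{3.6}$$

*Step 1: the constant terms.* We claim that

$$S:=\sum_I\mu(I)^{1/2}\le CW(\mu).\tag{3.7}$$

Decompose the tree into paths, and let $S_g$ be the sum of $\mu(\pi^+)^{1/2}$ over generation $g$. Every leaf ends exactly one path, so $S\le\sum_{g\le K}S_g$. Also $S_1\le2W(\mu)$.

Fix $g$. The intervals $\pi^+$ of generation $g$ are disjoint. Translate each $\mu|_{\pi^+}$ by $-y_\pi$, and call the sum $\nu$. By (1.2) and (1.3),

$$W(\nu)\le\sqrt2\,(W(\mu)+S_g).$$

Let $Q$ be the largest interval of a path hanging from such a $\pi$. It is disjoint from $\pi^-$, and its parent contains $y_\pi$. Hence

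$$\tfrac12\le\tfrac12|\pi^-|\le|x-y_\pi|<2|Q|\le|\pi^+|,\qquad x\in Q.$$

If $Q-y_\pi$ meets $A_k$, it follows that $|\pi^-|\le2^k\le|\pi^+|$ and $|Q|\ge2^{k-1}$. For given $k$, the first condition allows at most $K$ paths $\pi$. For each of these, the second allows at most four of the disjoint intervals $Q$. The Cauchy–Schwarz inequality and (3.4) now give

$$S_{g+1}\le(4K)^{1/2}\sum_k\nu(A_k)^{1/2}\le C(W(\mu)+S_g).$$

There are at most $K$ generations, so (3.7) follows.

By (1.2), the map equal to $\phi(x_I)$ on each $I$ therefore sends $\mu$ to a measure with $W\le CW(\mu)$. Let $\nu_I$ be the translate of $\mu|_I$ by $-x_I$. Then (1.3) and (3.7) also give

$$W\Big(\sum_I\nu_I\Big)\le CW(\mu).\tag{3.8}$$

*Step 2: the slopes.* Let $\omega_I$ be the dyadic interval of length $1/|I|$ containing $s_I$. The $\omega_I$ and their ancestors of length at most 1 form a second forest.

This forest has at most $2B+2$ intervals of length 1. An interval in it of length $2^{-m}$, $m\ge1$, contains some $s_I$ with $|I|\ge2^m$. Such a leaf is flat, so $x_I$ lies in a flat interval of length $2^m$. By (3.5), the forest has at most $5\kappa$ intervals of length $2^{-m}$. We can therefore decompose it into paths with the same bound $K$.

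Write $|\pi^+|=2^{-a_\pi}$ and $|\pi^-|=2^{-b_\pi}$. Put $\sigma_\pi:=y_\pi-y_\rho$ if $\pi$ hangs from $\rho$, and $\sigma_\pi:=y_\pi$ in generation 1. In both cases,

$$|\sigma_\pi|\le(B+2)2^{-a_\pi}.$$

Let $\pi_1(I),\dots,\pi_{g(I)}(I)$ be the successive paths leading from a root to $\omega_I$. The sum of their $\sigma$'s telescopes to a point of $\omega_I$. For $x\in I$, define $f_g(x):=\sigma_{\pi_g(I)}(x-x_I)$ if $g\le g(I)$, and $f_g(x):=0$ otherwise. Then

$$\Big|s_I(x-x_I)-\sum_{g\le K}f_g(x)\Big|\le1,\qquad x\in I.\tag{3.9}$$

Fix $g$. For $\pi$ of generation $g$, let $\nu_\pi$ be the sum of those $\nu_I$ with $\pi_g(I)=\pi$. For these leaves, $\omega_I$ belongs to the subtree with root $\pi^+$, so $|I|\le2^{b_\pi}$. Thus $\nu_\pi$ is carried by $[-2^{b_\pi},2^{b_\pi}]$. The intervals $[a_\pi,b_\pi]$ have overlap at most $K$. By (3.1), Lemma 3.2, (3.7) and (3.8),

$$W(f_{g*}\mu)\le|\mu|^{1/2}+\sum_\pi W_{|\sigma_\pi|}(\nu_\pi)\le CS+C\sum_\pi V_{2^{-a_\pi}}(\nu_\pi)\le CW(\mu).$$

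By (3.6) and (3.9), $\phi$ is the sum of a bounded function, the step function of Step 1, and $f_1,\dots,f_K$. Repeated use of (1.3) finishes the proof. Q.E.D.

All our examples come from one construction.

**LEMMA 3.3.** *Suppose that for each large integer $r$ there is a list of $N_r\ge r^2$ points whose uniform law $U_r$ satisfies*

$$W(U_r)\le Cr^{1/2},\qquad W(\phi_*U_r)\ge C^{-1}N_r^{1/2}.\tag{3.10}$$

*Then every nonincreasing positive sequence with $v_{rN_r}=O(1/r)$ is a lower rate for $\phi$. If the points are positive integers, it is a lower rate on the integers. If $\phi$ has bounded increments, the variable $X$ constructed may be replaced by $X+\xi$, for any independent $\xi$ with values in $[0,1]$.*

*Proof.* Given $\eta_n\to0$, choose integers $r_k\ge8^k$ and put

$$p_k:=4^{-k}/r_k,\qquad n_k:=N_{r_k}/p_k.$$

Take $r_k$ so large that $\eta_{n_k}\le8^{-k}$. Let $P:=\sum_{k\ge1}p_kU_{r_k}+(1-\sum_kp_k)\delta_1$. Then $W(P)\le1+C\sum_k2^{-k}$, so the CLT holds by (A).

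Write $n=n_k$ and $N=N_{r_k}$. Each of the $N$ entries $x_i$ of the $k$th list is drawn with probability $1/n$. Let $\chi_i$ indicate that it is drawn among the first $n$ observations. The $\chi_i$ have a common mean, which is at least $1/2$. With independent standard complex Gaussians $\gamma_i$, Jensen's inequality in the $\chi_i$ gives

$$n^{1/2}EW(\phi_*P_n)\ge E\sup_{|t|\le1}\Big|\sum_i\chi_i\gamma_ie^{it\phi(x_i)}\Big|\ge\tfrac12N^{1/2}W(\phi_*U_{r_k})\ge C^{-1}np_k.\tag{3.11}$$

Now $n_kp_k^2\ge2^k$. By Lemma 1.1(i), (1.5) and the Borel–Cantelli lemma, a.s. $\Delta_{n_k}(\phi(X))\ge C^{-1}p_k$ for all large $k$. Since $\eta_{n_k}v_{n_k}\le C2^{-k}p_k$, this proves (2.1).

For the last assertion, adding $\xi$ changes both $X$ and $\phi(X)$ by bounded amounts. By (1.2) and (1.3), $W(P)$ stays finite and the final bound in (3.11) changes only by a constant factor. Q.E.D.

*Proof of Theorem 2.1.* If (a) holds, apply Theorem 3.1 to $P$ and to $P_n$. Then (b)–(e) follow from (A) and Lemma 1.1.

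Each of (b)–(e) implies that $\Delta_n(\phi(X))=O((n^{-1}\log n)^{1/2})$ a.s. whenever $X$ satisfies the CLT, by (A), (C) and Lemma 1.1. It therefore remains to show that $n^{-1/3}$ is a lower rate when $\kappa(\phi)=\infty$.

Only boundedly many dyadic intervals of each length $2^m\ge1$ meet $[-x_0-1,x_0+1]$. So the number of values of $D$ at a given length is unbounded on one of the remaining half-lines, where we may assume $\phi$ convex. There we can find arbitrarily long lists of dyadic intervals of a common length $\lambda$ with strictly increasing values of $D$. Keep every fourth interval. For each interval $Q$ kept, let $J(Q)$ be the closed convex hull of $\lambda\phi'(Q)$. By convexity, the $J(Q)$ are at mutual distance at least 1.

Fix $r$ and put $H:=2^r$. We claim that, if the list is long enough, there are members $J_j=J(Q_j)$, $1\le j\le r$, and a number $s$ such that

$$\min_{z\in J_1}|z-s|\ge H,\qquad\min_{z\in J_{j+1}}|z-s|\ge H\max_{z\in J_j}|z-s|.\tag{3.12}$$

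To see this, set aside the two extreme members and divide the others into $2H+1$ consecutive groups of nearly equal cardinality. Take a group whose convex hull has least length $l$. One of the extreme members is at distance at least $Hl$ from this hull; call it $J_r$. Repeat within the group to obtain $J_{r-1}$, and so on. If the list is long enough, the group remaining after $r$ steps has at least two members, so its hull has length at least 1. Any $s$ in that hull satisfies (3.12).

Put $\psi(x):=\phi(x)-sx/\lambda$. On $Q_j$ the derivative $\psi'$ has a constant sign $e_j$. Let $z_j$ be the left endpoint of $Q_j$ if $e_j=1$, and the right endpoint otherwise. For $1\le i,j\le r$ define

$$x_{ij}:=z_j+e_j2^{-i}\lambda,\qquad u_{ij}:=\psi(x_{ij})-\psi(z_j)=\phi(x_{ij})-\phi(z_j)-se_j2^{-i}.$$

Let $U_r$ be the uniform law on the $x_{ij}$. The terms $z_j$ and $e_j2^{-i}\lambda$ take at most $r$ and $2r$ values, so $W(U_r)\le Cr^{1/2}$ by (1.3).

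Since $|\psi'|$ is nondecreasing as one moves from $z_j$ into $Q_j$,

$$|u_{i+1,j}|\le\tfrac12|u_{ij}|,\qquad2^{-r}\min_{z\in J_j}|z-s|\le|u_{ij}|\le\tfrac12\max_{z\in J_j}|z-s|.$$

By (3.12), the $r^2$ numbers $u_{ij}$ lie in distinct sets $A_k$. By (3.4), their uniform law has $W\ge C^{-1}r$. The last expression for $u_{ij}$ and (1.3) then give

$$C^{-1}r\le W(\phi_*U_r)+Cr^{1/2}.$$

Thus (3.10) holds with $N_r=r^2$, and Lemma 3.3 applies with $v_n=n^{-1/3}$. Q.E.D.

## 4. Proof of Theorem 2.3

By Lemma 1.1(ii), it suffices to prove each upper bound with $n^{-1/2}EW(\phi_*P_n)$ in place of $\Delta_n(\phi(X))$.

For a finite $\Lambda\subset\mathbf Z$, let $[\Lambda]$ be the set of sums $\sum_{\lambda\in\Lambda}e_\lambda\lambda$ with $e_\lambda\in\{0,\pm1\}$. The set $\Lambda$ is *quasi-independent* if only the trivial such sum vanishes. Such sets satisfy the classical Sidon inequality

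$$\sum|a_\lambda|\le C\sup_t\Big|\sum a_\lambda e^{it\lambda}\Big|$$

with an absolute constant; see [5]. In particular, $\operatorname{card}\Lambda\le CW(\sum_{\lambda\in\Lambda}\delta_\lambda)$. The use of maximal quasi-independent subsets below is borrowed from the theory of Sidon sets [5], [13].

**LEMMA 4.1.** *If $X$ is integer valued and satisfies the CLT, there are sets $\Lambda_r\subset\mathbf Z$ with $\operatorname{card}\Lambda_r\le r$ and $Pr(X\notin[\Lambda_r])=o(1/r)$.*

*Proof.* Start with $\Lambda(0)=\emptyset$. Obtain $\Lambda(j)$ from $\Lambda(j-1)$ by adjoining $X_j$ exactly when $X_j\notin[\Lambda(j-1)]$. These sets are quasi-independent. Applying the Sidon inequality to the elements outside $[-M,M]$, and then (C), we get

$$l_n:=E\operatorname{card}\Lambda(n)\le2M+1+Cn^{1/2}W(P|_{\{|x|>M\}}).$$

Hence $l_n=o(n^{1/2})$ by (A).

The numbers $q_j:=E\,P(\mathbf Z\setminus[\Lambda(j)])$ are nonincreasing, and $q_0+\cdots+q_{n-1}=l_n$. Thus $nq_n\le l_n$, and some realization satisfies

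$$\operatorname{card}\Lambda(n)+nP(\mathbf Z\setminus[\Lambda(n)])\le2l_n.$$

For large $r$ take $n=r^2$, and for the other $r$ take $\Lambda_r=\emptyset$. Q.E.D.

*Proof of (i).* Let $M\ge1$ and $\mu:=P_n|_{\{|x|>M\}}$. Let the $\mu_l$ be the restrictions of $\mu$ to the components of the sets $A_k$. On each component $\phi$ is affine with bounded slope, so $W(\phi_*\mu_l)\le CW(\mu_l)$. Also $W(\mu_l)\le n^{1/2}|\mu_l|$. Hölder's inequality, (3.4) and (1.4) give

$$\begin{aligned}
W(\phi_*\mu)&\le Cn^{1/6}\sum_l|\mu_l|^{1/3}W(\mu_l)^{2/3}\\
&\le Cn^{1/6}\Big(\sum_l|\mu_l|^{1/2}\Big)^{2/3}\Big(\sum_lW(\mu_l)^2\Big)^{1/3}\le Cn^{1/6}W(\mu).
\end{aligned}$$

By (C) and (1.2),

$$n^{-1/2}EW(\phi_*P_n)\le CMn^{-1/2}+Cn^{-1/3}W(P|_{\{|x|>M\}}).$$

Multiply by $n^{1/3}$, let $n\to\infty$, and then let $M\to\infty$ using (A). Q.E.D.

*Proof of (ii).* If $\phi$ has bounded increments, (1.2) and (1.3) allow us to replace $X$ by $\lfloor X\rfloor$. So let $X$ be integer valued, and take $r:=\lfloor\frac14\log n\rfloor$ in Lemma 4.1. The set $[\Lambda_r]$ has at most $3^r\le n^{1/2}$ points. Therefore

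$$n^{-1/2}EW(\phi_*P_n)\le n^{-1/4}+Pr(X\notin[\Lambda_r])=o(1/\log n).$$

Now assume (2.2), and let $N:=2^r$ for an arbitrary large $r$. For nonzero $e\in\{0,\pm1,\pm2\}^N$, consider

$$F_e(u,v):=\sum_{j=1}^Ne_jf(u+jv)$$

on the convex open set where $u$ and $u+Nv$ lie in $(1,2)$. If $F_e$ vanished identically, differentiation at $v=0$ would give $f^{(l)}(u)\sum_je_jj^l=0$ for all $l\ge0$ and all $u$. Since $f$ is not a polynomial, this would force $e=0$. By analyticity, the zero set of each $F_e$ is nowhere dense. Choose a rational point $(u,v)$ outside all these sets.

Let $L\to\infty$ through multiples of the denominators of $u$ and $v$, and put

$$x_j:=L(u+jv),\qquad y_j:=\phi(x_j)-\ell_L(u+jv).$$

The $x_j$ are positive integers. By (2.2), $|\sum_je_jy_j|\to\infty$ for every $e$ as above.

Form the Riesz product $\Pi(t):=\prod_j(1+\cos(ty_j+\theta_j))\ge0$. On expanding it, we see that the mean of $\Pi$ over $[-1,1]$ tends to 1, and that the mean of $e^{i(ty_j+\theta_j)}\Pi(t)$ tends to $1/2$. Both limits are uniform in the phases $\theta_j$. Taking $\theta_j=\arg\gamma_j$, we obtain for large $L$

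$$\sup_{|t|\le1}\Big|\sum_j\gamma_je^{ity_j}\Big|\ge\tfrac13\sum_j|\gamma_j|\qquad\text{for all complex }\gamma_j.$$

So the uniform law on the $y_j$ has $W\ge C^{-1}N^{1/2}$.

Both $(x_j)$ and $(\ell_L(u+jv))$ are arithmetic progressions. By (D), their uniform laws have $W\le Cr^{1/2}$. By (1.3), the uniform law on the $x_j$ satisfies (3.10) with $N_r=2^r$. Lemma 3.3 applies with $v_n=1/\log n$. Q.E.D.

*Proof of (iii).* For $x=\sum e_\lambda\lambda\in[\Lambda_r]$, expand $\phi(x)$ as a polynomial in the $e_\lambda$. This expresses $\phi(x)$ as a combination, with coefficients $0,\pm1$, of at most $(r+1)^d$ fixed real numbers. By (D),

$$W(\phi_*\mu)\le C\big(|\mu|\,r^d\log2r\big)^{1/2}\qquad\text{if $\mu$ is carried by }[\Lambda_r].$$

Let $Z_j:=\mathbf Z\setminus\bigcup_{0\le i<j}[\Lambda_{2^i}]$. Lemma 4.1 gives $P(Z_j)=\tau_j2^{-j}$ with $\tau_j\to0$. Split $P_n$ over the sets $Z_j\setminus Z_{j+1}$, $j<J$, and $Z_J$. Then

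$$n^{-1/2}EW(\phi_*P_n)\le Cn^{-1/2}\sum_{j<J}\big(\tau_j(j+1)2^{j(d-1)}\big)^{1/2}+\tau_J2^{-J}.$$

Since $d\ge2$, the sum is $o((J2^{J(d-1)})^{1/2})$. Choosing $2^J$ of order $(n/\log n)^{1/(d+1)}$ proves the upper bound.

For the lower bound, let $a$ be the leading coefficient of $\phi$, and fix an integer $b\ge0$ with $|a|2^{db}\ge1$. Let $\zeta_1,\dots,\zeta_d$ be independent, with $\zeta_l$ uniform on

$$\{2^{\,b+ir^{l-1}}:0\le i<r\}.$$

Let $U_r$ be the law of their sum, regarded as the uniform law on a list of $r^d$ positive integers. Sums of lacunary sets are familiar from the theory of $p$-Sidon sets [3]. By (1.3), $W(U_r)\le Cr^{1/2}$.

We have

$$\phi(\zeta_1+\cdots+\zeta_d)=d!\,a\,\zeta_1\cdots\zeta_d+R_1+\cdots+R_d,$$

where $R_l$ does not depend on $\zeta_l$ and so takes at most $r^{d-1}$ values. The first term takes $r^d$ equally likely values, which lie in distinct sets $A_k$. By (3.4) and (1.3),

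$$C^{-1}r^{d/2}\le W(\phi_*U_r)+Cr^{(d-1)/2}.$$

Lemma 3.3 applies with $N_r=r^d$ and $v_n=n^{-1/(d+1)}$. Q.E.D.

*Proof of (iv).* Choose $N_r\ge r^2$ so large that $v_{rN_r}\le1/r$. There are intervals of length 1 on which $\phi$ has arbitrarily large oscillation. By continuity, one of them contains points $x_1,\dots,x_{N_r}$ with $\phi(x_j)=y+2^j$ for some $y$. Their uniform law satisfies (3.10), by translation invariance, (1.2) and (3.4). Apply Lemma 3.3. Q.E.D.

## 5. Proofs of Corollaries 2.2 and 2.4

*Proof of Corollary 2.2.* If $x^2\phi''(x)=O(1)$, then $\phi'(x)=a_\pm+O(1/|x|)$ as $x\to\pm\infty$. Apart from a number bounded independently of $m$, the dyadic intervals of length $2^m$ lie where this estimate holds and at distance at least $2^m$ from the origin. Their increments are $a_\pm2^m+O(1)$, so $\kappa(\phi)<\infty$.

If $x^2|\phi''(x)|\to\infty$, then for each fixed $k\ge2$,

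$$|\phi((k+1)2^m)-2\phi(k2^m)+\phi((k-1)2^m)|\to\infty\quad\text{as }m\to\infty.$$

These second differences have a common sign, so $\kappa(\phi)=\infty$. Theorem 2.1 gives both conclusions. Q.E.D.

*Proof of Corollary 2.4.* Part (i) follows from Corollary 2.2.

The maps in (ii) have bounded increments. For $|x|^\alpha$, condition (2.2) holds with $\ell_L=0$, $a(L)=L^\alpha$ and $f(u)=u^\alpha$. For $\log^\beta(1+|x|)$, it holds with $\ell_L=\log^\beta L$, $a(L)=\beta\log^{\beta-1}L$ and $f(u)=\log u$.

Theorem 2.3(ii) gives the upper bound and a positive integer valued example. By the last assertion of Lemma 3.3, we may add to this example an independent variable with a $C^\infty$ density compactly supported in $(0,1)$. The sum has a $C^\infty$ density and the required properties. Q.E.D.
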